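# A Short Proof of the Convergence Rates for Misspecified Multilevel Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Fang, and Shanbhag (2024) showed that a $T$-level stochastic compositional problem can be solved while its unknown parameters are being learned, at the rate $O(\ln K/\sqrt K)$ for nonconvex objectives and $O(1/K)$ for strongly convex objectives. We give a short, self-contained proof of both results for the same algorithm and step-sizes, including the bounds for slower learning. We compare each auxiliary iterate with the exact nested value at the current solution. Taylor's formula is then needed only along the exact values, whose movement is controlled in advance, and all error estimates are linear. One elementary lemma handles the parameters, every level of the composition, and the strongly convex case. The proof needs no merit function, fourth moments, or bound on the function values.

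**Keywords:** stochastic optimization · compositional optimization · misspecification · convergence rates

## 1. Introduction

The classical analysis of stochastic gradient descent (SGD) relies on unbiased gradient samples. We consider a problem for which such samples are unavailable:

$$
\min_{x\in X}\ F(x):=f_1\big(f_2(\cdots f_T(x;\theta^T_*)\cdots;\theta^2_*);\theta^1_*\big),
\qquad
\theta^j_*=\arg\min_{\theta\in\Theta_j}\varphi_j(\theta). \tag{1.1}
$$

Each $f_j$ and $\varphi_j$ is an expectation accessible through samples. Bias has two sources.

(i) *Composition.* The Jacobian of each level must be evaluated at the value of the levels inside it, which can only be estimated.

(ii) *Misspecification.* The parameters $\theta^j_*$ must be learned while $x$ is being updated.

Yang et al. (2024), henceforth YFS, introduced (1.1) to model risk-averse and dynamic decision problems with unknown parameters. They proposed the misspecified $T$-level stochastic compositional gradient descent (m-TSCGD) method. Their main result, Theorems 4.1 and 4.2 there, is that neither source of bias changes the order of convergence if the parameters are learned fast enough. We give a simpler proof of this result.

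### 1.1. Related Work

**1.1.1. Misspecification.** Simultaneous learning and optimization was analyzed for single-level stochastic problems by Jiang and Shanbhag (2016). The extension to compositions, the algorithm below, and the rates we prove are due to YFS. They describe their analysis as a coupled system of stochastic recursions, and they assume uniformly bounded fourth moments of the sampled values, Jacobians, and parameter gradients. Our comparison with YFS rests on their main text, as we did not have access to their e-companion.

**1.1.2. Stochastic Compositional Gradient Methods.** Rates for methods that track inner values by moving averages were obtained by Wang et al. (2017) for two levels and by Yang et al. (2019) for $T$ levels. The linear correction used in m-TSCGD comes from Ruszczyński (2021) and Balasubramanian et al. (2022). Chen et al. (2021b) use a related correction.

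With known parameters, the usual analysis follows the *local residual* $y^{j-1}-f_j(y^j)$ between consecutive auxiliary iterates. Its recursion contains a Taylor remainder that is quadratic in the increment of $y^j$. That increment depends on the residuals further inside, so a mean-square estimate produces terms of degree three or four in the errors. Balasubramanian et al. (2022) and Xiao et al. (2022) combine estimates of these increments with a weighted merit function. Jiang et al. (2026) report a dependence issue in the former analysis. They obtain compact recursions by assuming bounded values and clipping the auxiliary iterates, which changes the algorithm.

Shen and Chen (2022) and Huang et al. (2024) obtain level-independent rates for coupled recursions without the linear correction. They also work with local residuals.

**1.1.3. Novelty.** We run the recursion on the *global error* $y^j-z^j$, where $z^j$ is the exact input to level $j$ at the current solution. Global errors appear in earlier work, where they are bounded after the local residuals have been controlled (Zhang and Xiao 2021; Balasubramanian et al. 2022, Lemma 2.3). We bound them directly, by including the conditional mean of their increments in the induction hypothesis. The higher-degree error terms then never arise. To our knowledge, this argument is new.

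The other ingredients are known. Using smoothness of a moving target to separate its drift from its noise is an idea found in Chen et al. (2021a) and Shen and Chen (2022). Lemma A.1 is a variant of the lemma of Chung (1954). The last step for nonconvex objectives is the descent argument of Ghadimi and Lan (2013), with a bias term as in Ajalloeian and Stich (2020). We prove these steps in the forms we need.

### 1.2. Contributions and Outline

(i) *A short proof.* One lemma and one induction over the levels reduce m-TSCGD to SGD with a known bias bound. This bound does not depend on the progress of the optimization, so no coupled system has to be solved.

(ii) *Weaker hypotheses.* Second moments replace fourth moments, and the sampled values need only have bounded variance. Taking $T=2$ therefore also recovers the accelerated two-level rates of YFS (their Theorems 3.2 and 3.3).

**1.2.1. Organization and Notation.** Section 2 presents the algorithm and results, Section 3 concludes, and Appendix A contains the complete proofs.

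We write $|\cdot|$ for the Euclidean or operator norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for the $L^2$ norm of a random quantity. The transposed Jacobian of $f_j$ in its first argument is $\nabla f_j$, the projection onto $X$ is $\Pi_X$, and $\Delta u_k=u_{k+1}-u_k$. The symbol $C$ and the constants in $O(\cdot)$ are deterministic and independent of $k$ and $K$. They may depend on $T$, the problem data, the step-size rules, and the initial point.

## 2. Multilevel Misspecified Compositional Optimization

Let $Y_T=X\subseteq\mathbb R^{d_T}$ and $Y_j=\mathbb R^{d_j}$ for $j<T$, with $d_0=1$. For $\theta\in\Theta_j$, the map $f_j(\cdot\,;\theta):Y_j\to\mathbb R^{d_{j-1}}$ is continuously differentiable.

**Sampling oracle (SO).** Given $u\in Y_j$ and $\theta\in\Theta_j$, the oracle returns unbiased samples $\widehat f_j(u;\theta)$, $\widehat\nabla f_j(u;\theta)$, or $\widehat\nabla\varphi_j(\theta)$. As in YFS, different queries use independent randomness.

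**Assumption 2.1.** *The set $X$ is closed and convex, and $F$ has a minimizer $x_*\in X$. There is a constant $L$ such that the following hold for all $u,u'\in Y_j$ and $\theta,\theta'\in\Theta_j$.*

(i) *For $1\le j\le T$,*
$$
\mathbb E|\widehat\nabla f_j(u;\theta)|^2\le L^2,\qquad
|\nabla f_j(u;\theta)-\nabla f_j(u';\theta')|\le L\big(|u-u'|+|\theta-\theta'|\big).
$$

(ii) *For $2\le j\le T$,*
$$
\mathbb E|\widehat f_j(u;\theta)-f_j(u;\theta)|^2\le L^2,\qquad
|f_j(u;\theta)-f_j(u;\theta')|\le L|\theta-\theta'|.
$$

**Assumption 2.2.** *Each $\Theta_j$ is closed and convex, $\varphi_j$ is $\mu_j$-strongly convex on $\Theta_j$, and $\mathbb E|\widehat\nabla\varphi_j(\theta)|^2\le L^2$ for all $\theta\in\Theta_j$.*

By Jensen's inequality, these conditions follow from Assumptions 4.1 and 4.2 of YFS. For $T=2$, they also follow from their Assumptions 2.1, 2.2, and 3.1. Jensen's inequality further gives $|\nabla f_j|\le L$, so each $f_j(\cdot\,;\theta)$ is $L$-Lipschitz.

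The following is Algorithm 3 of YFS, with the convention $y^T_k=x_k$.

**Algorithm 1** (m-TSCGD)

**Input:** $x_1\in X$, $y^j_1\in\mathbb R^{d_j}$ for $1\le j<T$, $\theta^j_1\in\Theta_j$ for $1\le j\le T$, and step-sizes $\alpha_k,\beta_k,\gamma_{j,k}$.

**For** $k=1,2,\dots$:

1. Query $A^j_k=\widehat\nabla f_j(y^j_k;\theta^j_k)$ for $j=1,\dots,T$, and set
$$
g_k=A^T_kA^{T-1}_k\cdots A^1_k,\qquad x_{k+1}=\Pi_X[x_k-\alpha_kg_k].
$$
2. For $j=T,\dots,2$, query fresh samples $V^j_k=\widehat f_j(y^j_k;\theta^j_k)$ and $B^j_k=\widehat\nabla f_j(y^j_k;\theta^j_k)$, and set
$$
y^{j-1}_{k+1}=(1-\beta_k)y^{j-1}_k+\beta_kV^j_k+(B^j_k)^\top\Delta y^j_k. \tag{2.1}
$$
3. For $j=1,\dots,T$, query $G^j_k=\widehat\nabla\varphi_j(\theta^j_k)$, and set
$$
\theta^j_{k+1}=\Pi_{\Theta_j}[\theta^j_k-\gamma_{j,k}G^j_k].
$$

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

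### 2.1. Bias of the Sampled Gradient

Both rates follow from one estimate, which requires no convexity of $F$.

**Proposition 2.1** (Bias of m-TSCGD). *Suppose Assumptions 2.1 and 2.2 hold. Let $b,c\in(0,1]$, and take $\beta_k=5k^{-b}$, $\gamma_{j,k}=2k^{-c}/\mu_j$, and $0<\alpha_k=O(\beta_k)$. Then $\mathbb E_k|g_k|^2\le L^{2T}$, and the bias $\varepsilon_k=\mathbb E_kg_k-\nabla F(x_k)$ satisfies*
$$
\mathbb E|\varepsilon_k|^2=O\big(k^{-\min\{b,c\}}\big).
$$

The proof is in Section A.2.

### 2.2. Convergence Rates

**Theorem 2.1** (Nonconvex Objectives). *Suppose Assumptions 2.1 and 2.2 hold and $X=\mathbb R^{d_T}$. Run Algorithm 1 with $\alpha_k=k^{-1/2}$, $\beta_k=5k^{-1/2}$, and $\gamma_{j,k}=2k^{-c}/\mu_j$, where $c\in(0,1]$.*

(a) *For all $K\ge1$,*
$$
\frac{\sum_{k=1}^K\alpha_k\,\mathbb E|\nabla F(x_k)|^2}{\sum_{k=1}^K\alpha_k}
\le O\!\left(\frac{1+\ln K}{\sqrt K}\right)+O(K^{-c}).
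$$

(b) *If $c\ge1/2$, the left side is $O\big((1+\ln K)/\sqrt K\big)$.*

For strongly convex objectives, we use only the inequality
$$
\langle\nabla F(x),x-x_*\rangle\ge\sigma|x-x_*|^2\qquad\text{for all }x\in X. \tag{2.2}
$$
It holds if $F$ is $\sigma$-strongly convex in the usual sense. It also holds if $F$ is convex and $F(x)-F(x_*)\ge\sigma|x-x_*|^2$, which is the normalization (3.2) of YFS.

**Theorem 2.2** (Strongly Convex Objectives). *Suppose Assumptions 2.1 and 2.2 hold, and (2.2) holds with $\sigma>0$. Run Algorithm 1 with $\alpha_k=2/(\sigma(k+1))$, $\beta_k=5/k$, and $\gamma_{j,k}=2k^{-c}/\mu_j$, where $c\in(0,1]$.*

(a) *For all $K\ge1$, we have $\mathbb E|x_K-x_*|^2=O(K^{-c})$.*

(b) *In particular, if $c=1$, then $\mathbb E|x_K-x_*|^2=O(K^{-1})$.*

The proofs are in Sections A.3 and A.4.

**Remark 2.1.** Theorems 2.1 and 2.2 contain Theorems 4.1 and 4.2 of YFS. In each part (a), YFS express the effect of misspecification by a sum of the form $\sum_{k\le K}a_kk^{-c}$, with nonnegative weights of total mass at least one. For example, $a_k=2k/(K(K+1))$ in the strongly convex case. Every such sum is at least $K^{-c}$, so our bounds imply theirs.

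**Remark 2.2.** We read the strong convexity hypothesis of YFS as including convexity, because their growth inequality alone cannot give convergence. For instance, $F(x)=1-\cos x$ satisfies $F(x)-F(0)\ge 2x^2/\pi^2$ on $[0,\pi]$. With this function as the inner level and an exact oracle, the algorithm started at $\pi$ never moves.

## 3. Concluding Remarks

Measuring errors against the exact nested values makes the analysis of m-TSCGD sequential: first the parameters, then the levels from the inside out, and finally the solution. The learning rule enters only through the bound $\mathbb E|\theta^j_k-\theta^j_*|^2=O(k^{-c})$. Any adapted $\Theta_j$-valued estimator with this accuracy may therefore replace SGD, in line with Remark 3.1 of YFS. We have not addressed their separate results on almost sure convergence or on the unaccelerated scheme with a nonsmooth inner function.

## Appendix A. Proofs

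### A.1. A Contraction Lemma

**Lemma A.1.** *Let $p\in(0,1]$. Let $\eta_k>0$ be deterministic, with $\eta_k=O(k^{-p})$ and $\eta_k\ge 3/(2k)$ for large $k$. Let $v_k,h_k$ be square-integrable random vectors, with $v_k$ measurable with respect to $\mathcal F_k$, and let $r_k\ge0$ be random. Suppose that*
$$
|v_{k+1}|\le|v_k-\eta_kh_k|,\qquad
\langle v_k,\mathbb E_kh_k\rangle\ge|v_k|^2-r_k|v_k|,
$$
*where $\|h_k\|=O(1+\|v_k\|)$ and $\|r_k\|^2=O(k^{-p})$. Then $\|v_k\|^2=O(k^{-p})$.*

**Proof.** Put $s_k=\|v_k\|^2$. Expanding the square and using $2r_k|v_k|\le\frac12|v_k|^2+2r_k^2$ gives
$$
s_{k+1}\le\big(1-\tfrac32\eta_k\big)s_k+2\eta_k\|r_k\|^2+C\eta_k^2(1+s_k).
$$
Since $\eta_k=O(k^{-p})$, there are $k_0$ and $C_0$ such that, for $k\ge k_0$, we have $3/(2k)\le\eta_k\le1$ and
$$
s_{k+1}\le(1-\eta_k)s_k+C_0\eta_kk^{-p}.
$$
Choose $M\ge3C_0$ so that $s_k\le Mk^{-p}$ for all $k\le k_0$. If this bound holds at some $k\ge k_0$, then
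$$
s_{k+1}\le Mk^{-p}\big(1-\tfrac23\eta_k\big)\le Mk^{-p}\big(1-\tfrac1k\big)\le M(k+1)^{-p},
$$
because $1-\frac1k\le\frac k{k+1}\le\big(\frac k{k+1}\big)^p$. Induction completes the proof. ∎

The lemma allows $\eta_k>1$ in the first iterations, as happens for $\eta_k=\beta_k$.

### A.2. Proof of Proposition 2.1

Put $p=\min\{b,c\}$ and $\rho_k=k^{-p/2}$. Define the exact nested values and the errors by
$$
z^T_k=x_k,\qquad z^{j-1}_k=f_j(z^j_k;\theta^j_*),\qquad
e^j_k=y^j_k-z^j_k,\qquad \delta^j_k=|e^j_k|+|\theta^j_k-\theta^j_*|.
$$

**Step 1: Consequences of independence.** The factors of $g_k$ are independent given $\mathcal F_k$, so $\mathbb E_k|g_k|^2\le L^{2T}$. Each $z^j_k$ is a fixed Lipschitz function of $x_k$, and $|\Delta x_k|\le\alpha_k|g_k|$. Hence, whatever the size of the errors,
$$
\mathbb E_k|\Delta z^j_k|^2\le C\beta_k^2\quad\text{almost surely}. \tag{A.1}
$$

Let $Z$ be any of $\Delta y^j_k$, $\Delta z^j_k$, or $\Delta e^j_k$, where $j\ge2$. Given $\mathcal F_k$, it depends only on $g_k$ and the samples $V^i_k,B^i_k$ with $i>j$. It is therefore conditionally independent of $B^j_k$, and
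$$
\|(B^j_k)^\top Z\|\le L\|Z\|,\qquad
\mathbb E_k\big[(B^j_k)^\top Z\big]=(\mathbb E_kB^j_k)^\top\,\mathbb E_kZ. \tag{A.2}
$$
The first bound and the assumptions show, by induction in the order of the updates, that all iterates are square-integrable.

**Step 2: The parameters.** Strong convexity and optimality give $\langle\nabla\varphi_j(\theta),\theta-\theta^j_*\rangle\ge\mu_j|\theta-\theta^j_*|^2$ on $\Theta_j$. Since projection is nonexpansive, Lemma A.1 applies with
$$
v_k=\theta^j_k-\theta^j_*,\qquad\eta_k=2k^{-c},\qquad h_k=G^j_k/\mu_j,\qquad r_k=0.
$$
Thus $\|\theta^j_k-\theta^j_*\|=O(\rho_k)$ for every $j$.

**Step 3: The levels.** Call a random sequence $w_k$ *small* if
$$
\|w_k\|=O(\beta_k)\qquad\text{and}\qquad\|\mathbb E_kw_k\|=O(\beta_k\rho_k).
$$
A finite sum of small sequences is small. We prove, for $j=T,\dots,1$, that
$$
\|e^j_k\|=O(\rho_k)\quad\text{and}\quad\Delta e^j_k\text{ is small}. \tag{A.3}
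$$

This holds for $j=T$ because $e^T_k=0$. Assume it for some $j\ge2$. Then $\|\delta^j_k\|=O(\rho_k)$ by Step 2. Suppress the index $k$, and write $V=V^j_k$, $B=B^j_k$, and $H=\nabla f_j(z^j_k;\theta^j_*)$. Assumption 2.1 gives
$$
|\mathbb E_kV-z^{j-1}|\le L\delta^j,\qquad|\mathbb E_kB-H|\le L\delta^j. \tag{A.4}
$$
Substituting $y=z+e$ in (2.1) yields
$$
\Delta e^{j-1}=-\beta e^{j-1}+w, \tag{A.5}
$$
where
$$
w=\beta(V-z^{j-1})+B^\top\Delta e^j+(B-H)^\top\Delta z^j+\big(H^\top\Delta z^j-\Delta z^{j-1}\big).
$$
The four terms satisfy the following bounds.

| Term | Bound on its $L^2$ norm | Almost sure bound on the norm of its conditional mean |
|---|---|---|
| $\beta(V-z^{j-1})$ | $\beta L(1+\Vert\delta^j\Vert)$ | $\beta L\delta^j$ |
| $B^\top\Delta e^j$ | $L\Vert\Delta e^j\Vert$ | $L\lvert\mathbb E_k\Delta e^j\rvert$ |
| $(B-H)^\top\Delta z^j$ | $2L\Vert\Delta z^j\Vert\le C\beta$ | $L\delta^j\,\mathbb E_k\lvert\Delta z^j\rvert\le C\beta\delta^j$ |
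| $H^\top\Delta z^j-\Delta z^{j-1}$ | $2L\Vert\Delta z^j\Vert\le C\beta$ | $\frac L2\,\mathbb E_k\lvert\Delta z^j\rvert^2\le C\beta^2$ |

The first row follows from (A.4) and the variance bound, the second from (A.2), and the third from (A.1), (A.2), and (A.4). The last term is, up to sign, the first-order Taylor remainder of $f_j(\cdot\,;\theta^j_*)$ between $z^j_k$ and $z^j_{k+1}$. Its norm is at most both $2L|\Delta z^j|$ and $\frac L2|\Delta z^j|^2$, so (A.1) gives the fourth row.

Since $\|\delta^j_k\|=O(\rho_k)$, $\beta_k=O(\rho_k)$, and $\Delta e^j_k$ is small, all four terms are small. Hence $w_k$ is small. By (A.5), Lemma A.1 applies with
$$
v_k=e^{j-1}_k,\qquad\eta_k=\beta_k,\qquad h_k=e^{j-1}_k-w_k/\beta_k,\qquad r_k=|\mathbb E_kw_k|/\beta_k,
$$
and gives $\|e^{j-1}_k\|=O(\rho_k)$. It follows that $\beta_ke^{j-1}_k$ is small, and by (A.5) so is $\Delta e^{j-1}_k$. This proves (A.3).

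**Step 4: The bias.** Independence and the chain rule give
$$
\mathbb E_kg_k=\nabla f_T(y^T_k;\theta^T_k)\cdots\nabla f_1(y^1_k;\theta^1_k),\qquad
\nabla F(x_k)=\nabla f_T(z^T_k;\theta^T_*)\cdots\nabla f_1(z^1_k;\theta^1_*).
$$
All factors have norm at most $L$, and the two factors at level $j$ differ by at most $L\delta^j_k$. Replacing them one at a time gives $|\varepsilon_k|\le L^T\sum_{j=1}^T\delta^j_k$. By Steps 2 and 3, $\|\varepsilon_k\|=O(\rho_k)$. ∎

### A.3. Proof of Theorem 2.1

The function $F$ is Lipschitz. So is $\nabla F$, because it is a product of bounded Lipschitz functions of $x$. Since $x_{k+1}=x_k-\alpha_kg_k$ and $\mathbb E_k|g_k|^2\le L^{2T}$,
$$
\begin{aligned}
\mathbb E_kF(x_{k+1})
&\le F(x_k)-\alpha_k\langle\nabla F(x_k),\nabla F(x_k)+\varepsilon_k\rangle+C\alpha_k^2\\
&\le F(x_k)-\tfrac12\alpha_k|\nabla F(x_k)|^2+\tfrac12\alpha_k|\varepsilon_k|^2+C\alpha_k^2 .
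\end{aligned}
$$
Take expectations, sum over $k$, and apply Proposition 2.1 with $b=1/2$:
$$
\sum_{k=1}^K\alpha_k\,\mathbb E|\nabla F(x_k)|^2
\le2\big(F(x_1)-F(x_*)\big)+C\sum_{k=1}^K\big(k^{-1}+k^{-1/2-c}\big).
$$
The right side is $O(1+\ln K)$ if $c\ge1/2$, and $O(K^{1/2-c})$ if $c<1/2$. Dividing by $\sum_{k\le K}\alpha_k\ge\sqrt K$ proves both parts. ∎

### A.4. Proof of Theorem 2.2

Proposition 2.1 with $b=1$ gives $\|g_k\|\le L^T$ and $\|\varepsilon_k\|^2=O(k^{-c})$. By (2.2) and the nonexpansiveness of $\Pi_X$, Lemma A.1 applies with $p=c$ and
$$
v_k=x_k-x_*,\qquad\eta_k=\sigma\alpha_k=\frac2{k+1},\qquad h_k=g_k/\sigma,\qquad r_k=|\varepsilon_k|/\sigma.
$$
Here $\eta_k=O(k^{-c})$, and $\eta_k\ge3/(2k)$ for $k\ge3$. Hence $\mathbb E|x_K-x_*|^2=O(K^{-c})$, which proves both parts. ∎
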